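# The Mixed-Projection Saddle-Point Theorem: A Proof from One Supergradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the saddle-point theorem of Bertsimas, Cory-Wright, and Pauphilet, which recasts a regularized low-rank problem as the minimization of a convex function over orthogonal projection matrices. We regard the dual value as a function of the cost matrix. This function is concave and never equals $-\infty$, and each of its supergradients solves the primal problem. The argument covers the Frobenius penalty, both forms of the spectral penalty, and infeasible subproblems. It needs no variable splitting, Schur complement, or conic duality theorem, and it removes the strong duality assumption from the original statement.

*Key words:* rank constraints, projection matrices, regularization, convex duality

## 1. Introduction

A matrix $X$ has rank at most $k$ exactly when $X=YX$ for some orthogonal projection $Y$ of trace at most $k$. Bertsimas, Cory-Wright, and Pauphilet (2022), henceforth BCP, built mixed-projection conic optimization on this equivalence. Their central result (Theorem 3, in the numbering of the arXiv version) says that, after regularization, the best cost available for a given $Y$ is a supremum of affine functions of $Y$. Their cutting planes, relaxations, and rounding bounds all start from this formula.

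The original proof begins with the minimization problem and dualizes it piece by piece. Most of the effort goes into producing a dual whose constraints do not involve $Y$. In this note, we begin with the maximization problem, where that property already holds. It then suffices to differentiate the optimal value with respect to the cost.

### 1.1. Scope of the Result

The regularized low-rank problem is to minimize $f(Y)+\lambda\operatorname{tr}(Y)$ over orthogonal projections $Y$ with $\operatorname{tr}(Y)\le k$, where

$$
f(Y):=\inf_{X\in\mathcal E}\ \langle C,X\rangle+\Omega(X)\quad\text{s.t.}\quad AX=B,\ \ X\in\mathcal K,\ \ X=YX. \tag{1}
$$

Here $\mathcal E$ is $\mathbb R^{n\times m}$, or the space $S^n$ of symmetric matrices when $X$ is required to be symmetric. The set $\mathcal K\subseteq\mathcal E$ is a nonempty closed convex cone, which need not be solid or pointed. The regularizer $\Omega$ is specified in Section 2.

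**Notation:** We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Frobenius and spectral norms. The orthogonal projections form the set $\mathcal Y_n:=\{Y\in S^n:Y^2=Y\}$. The dual cone is $\mathcal K^\star:=\{S\in\mathcal E:\langle S,X\rangle\ge0\ \ \forall X\in\mathcal K\}$. The indicator $\iota[\,\cdot\,]$ equals $0$ if the enclosed statement is true and $+\infty$ otherwise. We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. When $\mathcal E=S^n$, the matrices $C$ and $A^\top\Pi$ stand for their symmetric parts, which changes no inner product with $X\in\mathcal E$.

### 1.2. Background and Literature Review

**Saddle-point reformulations:** The proof of BCP extends their argument for binary variables (Bertsimas et al. 2021, Theorem 2.5). It has four steps:

1. Split the variable and dualize the coupling constraint, assuming strong duality (their Assumption 2).
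2. Dualize the conic constraints.
3. Compute a conjugate of the regularizer (their Lemma 2). Each spectral case needs a semidefinite duality argument, followed by the removal of $Y$ from the dual constraints (their Lemmas B.2 and B.3).
4. Treat infeasible subproblems separately.

We know of no other proof of the full statement.

**Perspective formulations:** The closest precedent for our argument is also in BCP. After proving the theorem, they dualize the maximization problem again to obtain semidefinite relaxations, still under their Assumption 2 (their Lemmas 4 and 5). The supremum in our Lemma 1 and the matrix inequalities in its proof appear in that discussion. Our observation is that this easier calculation is enough to prove the theorem itself. Later work derives relaxations directly on the primal side, through matrix perspective functions (Bertsimas et al. 2023) or lifting (Cory-Wright and Pauphilet 2026).

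**Perturbation duality:** The general tools we use are classical. Obtaining duality from a subgradient of a value function is the method of Rockafellar (1970, 1974). Identity (6) below is an instance of the rule for conjugating an infimal convolution (Rockafellar 1970, Theorem 16.4). That boundedness can replace a constraint qualification is known from the Clark–Duffin theorem (Duffin 1978; see Ajayi et al. 2020 for conic problems), and BCP themselves point to coercivity when discussing infeasibility in their Section 3.1.

### 1.3. Contributions and Structure

Our main contribution is a proof in which one identity and one supergradient replace the four steps above. It also shows that the strong duality assumption can be dropped. We quote only two textbook facts about finite-dimensional spaces.

- **Fact A** (Rockafellar 1970, Theorem 14.1). A nonempty closed convex cone satisfies $\mathcal K^{\star\star}=\mathcal K$. Equivalently, $\sup_{S\in\mathcal K^\star}-\langle S,X\rangle=\iota[X\in\mathcal K]$. For the self-dual semidefinite cone, this reads $\sup_{V\succeq0}-\langle V,N\rangle=\iota[N\succeq0]$ for symmetric $N$.
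- **Fact B** (Rockafellar 1970, Theorem 23.4). A finite concave function $d:\mathcal E\to\mathbb R$ has a supergradient at every $C$. That is, some $X\in\mathcal E$ satisfies $d(Z)\le d(C)+\langle Z-C,X\rangle$ for all $Z\in\mathcal E$.

Section 2 contains the linear algebra. Section 3 proves the theorem and then examines when the supremum is attained.

## 2. From Conjugates to Projection Constraints

We use the same regularizers as BCP.

**Assumption 1.** *The function $\Omega$ is one of the penalties in Table 1, with $\gamma>0$ or $M>0$.*

Table 1 also lists the function $\Omega^\star$ that BCP attach to each penalty, and the set $\mathcal D$ of admissible pairs $(\alpha,V)$. Here $\alpha\in\mathcal E$, and $V=(V_{11},V_{22})$ is a pair of symmetric matrices, which is absent in the Frobenius case.

**Table 1.** Penalties and their dual data.

| Penalty | $\Omega(X)$ | $\Omega^\star(\alpha,Y,V)$ | Constraints defining $\mathcal D$ |
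|---|---|---|---|
| Frobenius | $\frac1{2\gamma}\Vert X\Vert_F^2$ | $\frac\gamma2\langle\alpha,Y\alpha\rangle$ | none |
| Spectral, symmetric | $\iota[\Vert X\Vert_\sigma\le M]$ | $M\langle Y,V_{11}+V_{22}\rangle$ | $\alpha=V_{11}-V_{22}$ and $V_{11},V_{22}\succeq0$ |
| Spectral, rectangular | $\iota[\Vert X\Vert_\sigma\le M]$ | $\frac M2\langle Y,V_{11}\rangle+\frac M2\operatorname{tr}(V_{22})$ | $\begin{pmatrix}V_{11}&\alpha\\ \alpha^\top&V_{22}\end{pmatrix}\succeq0$ |

In each row, $\mathcal D$ is convex and $\Omega^\star$ is convex in $(\alpha,V)$ for $Y\in\mathcal Y_n$. Moreover, every $\alpha\in\mathcal E$ belongs to an admissible pair. Indeed, with $s=\|\alpha\|_\sigma$, take $V=(\alpha+sI,\,sI)$ in the symmetric case and $V=(sI,\,sI)$ in the rectangular case.

The following lemma recovers both the penalty and the constraint $X=YX$ from $\Omega^\star$.

**Lemma 1.** *Under Assumption 1, for all $Y\in\mathcal Y_n$ and $X\in\mathcal E$,*

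$$
\sup_{(\alpha,V)\in\mathcal D}\big\{-\langle\alpha,X\rangle-\Omega^\star(\alpha,Y,V)\big\}=\Omega(X)+\iota[X=YX]. \tag{2}
$$

*Proof of Lemma 1.* We take the rows of Table 1 in order.

*Frobenius.* If $X\ne YX$, take $\alpha=-t(X-YX)$. Then $Y\alpha=0$, and the expression in braces equals $t\|X-YX\|_F^2$, which is unbounded in $t$. If $X=YX$, the expression equals

$$
\tfrac1{2\gamma}\|X\|_F^2-\tfrac1{2\gamma}\|X+\gamma Y\alpha\|_F^2,
$$

and the second term vanishes at $\alpha=-X/\gamma$.

*Spectral, symmetric.* The expression equals $-\langle MY+X,V_{11}\rangle-\langle MY-X,V_{22}\rangle$. By Fact A, its supremum is $\iota[MY\pm X\succeq0]$, where both signs are imposed. It remains to check that

$$
MY\pm X\succeq0\quad\Longleftrightarrow\quad X=YX\ \text{ and }\ \|X\|_\sigma\le M. \tag{3}
$$

If the right side holds, then $X=YXY$ by symmetry, so $MY\pm X=Y(MI\pm X)Y\succeq0$. If the left side holds, then $Y\preceq I$ gives $\|X\|_\sigma\le M$. For $u\in\ker Y$, the two nonnegative numbers $u^\top(MY\pm X)u$ sum to zero, so both vanish. As $MY+X\succeq0$, this forces $Xu=(MY+X)u=0$. Thus $X(I-Y)=0$, and transposing gives $X=YX$.

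*Spectral, rectangular.* We use the standard symmetric dilation

$$
\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \hat Y=\begin{pmatrix}Y&0\\0&I\end{pmatrix}.
$$

The expression equals $-\frac12\langle M\hat Y+\hat X,\hat V\rangle$, where $\hat V\succeq0$ is the block matrix in Table 1. Its supremum is therefore $\iota[M\hat Y+\hat X\succeq0]$. Conjugation by $\operatorname{Diag}(I,-I)$ exchanges the two matrices $M\hat Y\pm\hat X$, so one is positive semidefinite exactly when both are. Now apply (3) to $(\hat X,\hat Y)$, noting that $\|\hat X\|_\sigma=\|X\|_\sigma$ and that $\hat X=\hat Y\hat X$ means $X=YX$. ∎

## 3. The Saddle-Point Reformulation

### 3.1. Statement and Proof

Following BCP, define

$$
g(X):=\langle C,X\rangle+\iota[AX=B,\ X\in\mathcal K],\qquad
h(\alpha):=\sup_{\Pi}\big\{\langle B,\Pi\rangle:\ C-\alpha-A^\top\Pi\in\mathcal K^\star\big\}.
$$

The next result is their Theorem 3, without their Assumption 2.

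**Theorem 1.** *Under Assumption 1, for every $Y\in\mathcal Y_n$,*

$$
f(Y)=\sup_{(\alpha,V)\in\mathcal D}\big\{h(\alpha)-\Omega^\star(\alpha,Y,V)\big\}. \tag{4}
$$

*Either both sides equal $+\infty$, or both are finite and Problem (1) has an optimal solution.*

*Proof of Theorem 1.* For $Z\in\mathcal E$, let

$$
d(Z):=\sup\big\{\langle B,\Pi\rangle-\Omega^\star(\alpha,Y,V):\ \ A^\top\Pi+S+\alpha=Z,\ \ S\in\mathcal K^\star,\ \ (\alpha,V)\in\mathcal D\big\}. \tag{5}
$$

The right side of (4) is $d(C)$. The function $d$ is concave, since the objective in (5) is concave and the constraints are jointly convex in $Z$ and the variables. It never equals $-\infty$, since we may take $\Pi=0$, $S=0$, and $\alpha=Z$.

Maximizing over $Z$ removes the only constraint that links $\Pi$, $S$, and $(\alpha,V)$. Hence, by Fact A and Lemma 1, every $X\in\mathcal E$ satisfies

$$
\begin{aligned}
\sup_{Z}\big\{d(Z)-\langle Z-C,X\rangle\big\}
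&=\langle C,X\rangle+\sup_\Pi\,\langle B-AX,\Pi\rangle+\sup_{S\in\mathcal K^\star}-\langle S,X\rangle\\
&\qquad+\sup_{(\alpha,V)\in\mathcal D}\big\{-\langle\alpha,X\rangle-\Omega^\star(\alpha,Y,V)\big\}\\
&=g(X)+\Omega(X)+\iota[X=YX].
\end{aligned}\tag{6}
$$

The infimum of the last line over $X$ is $f(Y)$. Taking $Z=C$ on the left gives $f(Y)\ge d(C)$, which finishes the proof if $d(C)=+\infty$.

Otherwise $d$ is finite everywhere, because $d(Z)+d(2C-Z)\le2d(C)$ and neither summand is $-\infty$. By Fact B, $d$ has a supergradient $X^\star$ at $C$. At $X=X^\star$, the left side of (6) equals $d(C)$. So $X^\star$ is feasible in (1) with cost $d(C)$, and $f(Y)=d(C)$. ∎

**Remark 1.** Neither $h$ nor $\mathcal D$ depends on $Y$, and $\Omega^\star$ is affine in $Y$. Thus (4) extends $f$ to a convex function on $\operatorname{Conv}(\mathcal Y_n)$. It also supplies cutting planes: for any $Y_0\in\mathcal Y_n$ and real $t<f(Y_0)$, some affine minorant of $f$ exceeds $t$ at $Y_0$. This includes the case where (1) is infeasible at $Y_0$.

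### 3.2. Attainment of the Supremum

BCP write "max" in (4). We now show that if their strong duality assumption is read as including the existence of multipliers, then optimal $\alpha$ and $\Pi$ exist, although an optimal $V$ need not.

For $S\in\mathcal K^\star$, the Lagrangian dual function of (1) is

$$
q(\Pi,S):=\inf_{X=YX}\big\{\langle C,X\rangle+\Omega(X)+\langle\Pi,B-AX\rangle-\langle S,X\rangle\big\}.
$$

We call $(\Pi,S)$ *multipliers* if $q(\Pi,S)=f(Y)$. Multipliers for a Lagrangian that also dualizes $X=YX$ or the norm bound have this property, since reinstating a constraint can only raise the infimum, and $q\le f(Y)$.

**Corollary 1.** *Let $(\Pi,S)$ be multipliers and set $\alpha:=C-A^\top\Pi-S$. Then $h(\alpha)=\langle B,\Pi\rangle$ and*

$$
f(Y)=h(\alpha)+\sup_{V:\,(\alpha,V)\in\mathcal D}-\Omega^\star(\alpha,Y,V).
$$

*In particular, under the Frobenius penalty, $\alpha$ attains the supremum in (4).*

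*Proof of Corollary 1.* Apply Theorem 1 with cost $\alpha$, cone $\mathcal E$, and no linear equations. The dual cone is $\{0\}$, so

$$
\min_{X=YX}\big\{\langle\alpha,X\rangle+\Omega(X)\big\}=\sup_{V:\,(\alpha,V)\in\mathcal D}-\Omega^\star(\alpha,Y,V)=:r. \tag{7}
$$

The value $r$ is finite because $X=0$ is feasible. Therefore $f(Y)=q(\Pi,S)=\langle B,\Pi\rangle+r\le h(\alpha)+r\le f(Y)$, where the last step uses (4). ∎

Identity (7) is Lemma 2 of BCP, which here becomes a special case of the theorem. The following example shows that, for the spectral penalties, "max" must be read as a supremum even under Slater's condition.

**Example 1.** Let $\mathcal E$ be $\mathbb R^{2\times1}$ or $S^2$, with the corresponding spectral penalty. Take $A=0$, $B=0$, and

$$
Y=\operatorname{Diag}(1,0),\qquad \langle C,X\rangle=X_{1,1}+2X_{2,1},\qquad \mathcal K=\{X:\ X_{1,1}\ge|X_{i,j}|\ \ \forall i,j\}.
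$$

The constraint $X=YX$ allows only $X_{1,1}$ to be nonzero. Hence $f(Y)=0$, and $X_{1,1}=M/2$ gives a strictly feasible point.

A maximizer in (4) would satisfy $C-\alpha\in\mathcal K^\star$ and $\Omega^\star(\alpha,Y,V)=0$. In a positive semidefinite matrix, a zero diagonal entry forces a zero row and column. So $\Omega^\star=0$ implies $\alpha_{1,1}=\alpha_{2,1}=0$ in both cases. Now let $X\in\mathcal K$ have first column $(1,-1)^\top$, with $X_{2,2}=0$ in the symmetric case. Then $\langle C-\alpha,X\rangle=-1$, a contradiction.

## 4. Conclusion

Regularization makes the dual problem feasible for every cost matrix. The dual value is therefore either identically $+\infty$ or a finite concave function of the cost, and in the second case any supergradient solves the primal problem. This proves the mixed-projection saddle-point theorem without a constraint qualification. The penalty enters only through Section 2, so the proof applies to any other regularizer whose dual data have the properties established there.
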